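\documentclass{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Sparse Incoherent Complex Tight Frames in Large Dimension: Superexponentially More Bases, at a Rate Set by Sphere Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse recovery benefits from frames that have low coherence, have few nonzero entries and split into orthonormal bases. Sasmal, Jampana and Sastry constructed, for suitable $m$, a union of $m^r$ orthonormal bases of $\mathbb{C}^{mk}$ with density $1/m$ and coherence at most $r/k$. We study the largest possible number $Q$ of bases with this dimension, density and coherence. Suppose that $r\to\infty$, $r=o(k)$, $\log k=o(r)$, and that $m$ is sufficiently large in terms of $k$. We prove that
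$Q^{1/r}=(1+o(1))\sqrt{4\pi r/e}\,\Delta_r^{1/r}\,m$,
where $\Delta_r$ is the optimal sphere packing density of $\mathbb{R}^r$. In this range the count $m^r$ can therefore be multiplied by $r^{r/2}e^{O(r)}$, and finding the exact rate is equivalent to finding the sphere packing exponent. Large $m$ is necessary: for all $m\ge2$ and $k\ge4r$ we have $Q\le k^3(C\Gamma m)^r$, where $\Gamma=\sqrt{\min(r,\log_2m)}$. An explicit construction attains this bound on $Q^{1/r}$ within a factor $O(\log k)$ when $k$ is the order of a real Hadamard matrix and $\Gamma\ge3\log_2(2k)$.
\end{abstract}

\section{Introduction}
Unit vectors $\phi_1,\dots,\phi_N$ in $\mathbb{C}^d$ form a unit norm tight frame if $\sum_j|\langle z,\phi_j\rangle|^2$ is a fixed multiple of $\|z\|^2$. We view them as the columns of a matrix. Three features of this matrix matter in compressed sensing.
\begin{itemize}
\item Its \emph{coherence}, $\max_{i\ne j}|\langle\phi_i,\phi_j\rangle|$, controls the sparsity up to which the usual algorithms are guaranteed to succeed \cite{tropp}.
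\item Its \emph{density}, the proportion of nonzero entries, controls the cost of applying it.
\item If it is a \emph{union of orthonormal bases}, then it is automatically tight, and further recovery guarantees apply \cite{gn}.
\end{itemize}
For integers $1\le r<k$ and $m\ge1$, let $Q(m,k,r)$ be the largest number of orthonormal bases of $\mathbb{C}^{mk}$ whose union has density at most $1/m$ and coherence at most $r/k$. Nothing else is assumed about the positions or the sizes of the entries.

In \cite{sjs}, Sasmal, Jampana and Sastry proved that $Q(m,k,r)\ge m^r$ when $k$ is at most the least prime power in the factorization of $m$. They use graphs of polynomials as supports, as DeVore did \cite{devore}, and place a unitary matrix on each support. For $r=1$, related constructions from nets and resolvable designs appear in \cite{wb,kmr}. In all of these, the coherence is small because two distinct supports share at most $r$ coordinates. Better designs of this kind add little. Even a resolvable Steiner system \cite{keevash} yields at most $(1-r/k)^{-r}m^r$ bases, which is $e^{o(r)}m^r$ for $r=o(k)$. In the opposite direction, Nelson and Nguyen \cite{nn} bounded the number of columns of a sparse incoherent real matrix. Their bound determines the exponent of $m$ up to a constant factor.

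In this paper we show that complex phases allow far more bases, and we find how many. If $r\to\infty$, $r=o(k)$, $\log k=o(r)$ and $m\ge m_0(k)$, then
\begin{equation}\label{eq:main}
Q(m,k,r)=\Delta_r\Big(\frac{4\pi r}{e}\Big)^{r/2}m^r\,e^{o(r)}
\end{equation}
(Theorem~\ref{thm:main}). Classical bounds on $\Delta_r$ then give, for large $r$,
\[
(1.07\sqrt r\,m)^r\le Q(m,k,r)\le(1.42\sqrt r\,m)^r .
\]
We do not estimate $m_0(k)$. For explicit values of $m$, Corollary~\ref{cor:all} determines $Q^{1/r}$ within a factor $O(\log k)$ under the hypotheses given in the abstract.

Sphere packing enters as follows. Let two columns, with entries of modulus $k^{-1/2}$, share $r+1$ coordinates. If their phase differences $w_x$ on these coordinates are small and have mean zero, their inner product is about $(r+1-\|w\|^2/2)/k$. The coherence condition thus asks for $\|w\|\ge\sqrt2$. To obtain the lower bound in \eqref{eq:main}, we realize a nearly optimal packing on all the $(r+1)$-subsets of a support at once, while keeping the bases orthonormal. For the upper bound, the difficulty is that columns with close phases may cancel on other coordinates. We show that each column can do this with only $O(k^4)$ others on a given $(r+1)$-subset.

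Some of our tools are borrowed. Grouping columns by a few coordinates and averaging is the method of \cite{nn}. The bound on cancelling columns resembles Rankin's bound for spherical caps \cite{rankin}. Packing labelled sets by hypergraph matchings goes back to R\"odl \cite{rodl} and to Frankl and F\"uredi \cite{ff}.

Section~\ref{sec:basic} fixes notation. Section~\ref{sec:poly} gives the explicit construction, and Section~\ref{sec:pack} gives the construction from sphere packings. Section~\ref{sec:upper} proves the upper bounds and also treats the special case $r=1$.

\section{Basics of Sparse Bases and Packings}\label{sec:basic}
Write $[k]=\{0,\dots,k-1\}$ and let $\T$ be the unit circle in $\mathbb{C}$. The restriction of a vector $z$ to a set $T$ of coordinates is $z_T$. Products and exponentials of vectors are taken coordinatewise, and $\one$ is the all-ones vector.

\subsection{From words to bases}
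Fix a $k\times k$ matrix $H$ with entries in $\T$ and $H^*H=kI$. A \emph{word} is a pair $(y,u)\in\mathbb{Z}_m^k\times\T^k$. Index the standard basis of $\mathbb{C}^{mk}$ by $[k]\times\mathbb{Z}_m$. Each word gives the orthonormal basis
\[
\phi_{a,b}=\frac1{\sqrt k}\sum_{x\in[k]}H_{xa}u_x\,\mathbf e_{(x,\,y_x+b)},
\quad a\in[k],\ b\in\mathbb{Z}_m,
\]
which has density $1/m$. The frames of \cite{sjs} arise in essentially this way, with $u=\one$.

Vectors from the words $(y,u)$ and $(y',u')$ overlap on a \emph{level set} $S=\{x:y_x-y'_x=b'-b\}$. Hence a family of words gives coherence at most $r/k$ provided that
\begin{equation}\label{eq:cond}
\Big|\sum_{x\in S}H_{xa}\overline{H_{xa'}}\,u_x\overline{u'_x}\Big|\le r
\end{equation}
for any two of its members, all $a,a'$, and every level set with $|S|>r$.

\subsection{Sphere packings and matchings}
Let $\Delta_r$ be the supremum of the densities of packings of equal balls in $\mathbb{R}^r$. It is known \cite{cs,kl} that
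\[
2^{-r}\le\Delta_r\le2^{-(0.599-o(1))r}.
\]
Any sharper estimate can be substituted in \eqref{eq:main}. With $V_r$ the volume of the unit ball, put
\[
A_r=\Delta_r(\sqrt8\,\pi)^r/V_r .
\]
This is the optimal number of balls of radius $1/\sqrt2$ per volume $(2\pi)^r$, so $A_r\ge1$. By Stirling's formula,
\begin{equation}\label{eq:A}
A_r=\Delta_r(4\pi r/e)^{r/2}e^{o(r)}.
\end{equation}
We also use the matching form of Pippenger's theorem.

\begin{theorem}[{\cite[Section 4.7]{as}}]\label{thm:pip}
Fix $K\ge2$, and consider a sequence of $K$-uniform hypergraphs and numbers $\Lambda\to\infty$. Suppose that all degrees are $O(\Lambda)$, that all but an $o(1)$ fraction of the vertices have degree $(1+o(1))\Lambda$, and that the largest number of edges through two distinct vertices is $o(\Lambda)$. Then there is a matching that covers all but an $o(1)$ fraction of the vertices.
\end{theorem}

\section{Construction Using Polynomials}\label{sec:poly}
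In this section $H$ is a real Hadamard matrix. Put $\ell=\log_2(2k)$, and let $D$ be a positive integer with
\begin{equation}\label{eq:D}
2D^2\ell\le r<k,\qquad 5D^2\ell^2\le\log_2m .
\end{equation}
These conditions force $\ell\ge3$. Like the composition rule used in \cite{sjs}, the construction combines polynomials over two fields. Here the first polynomial also supplies the phases and the top coefficients of the second.

Set
\[
g=\lfloor r/(2D^2\ell)\rfloor,\qquad s=2gD^2\le r/\ell .
\]
Choose a prime $p$ with $k\le p\le2k$, and let $w=\lceil p/D\rceil\le2p/D$. Choose a prime $q$ with $m/(8w)<q\le m/(4w)$. Then $q>Dm/(16p)$, and so
\[
\log_2q\ge5D^2\ell^2-4-\ell\ge4D^2\ell^2 .
\]
As $g\ge r/(4D^2\ell)$, we have $q^g\ge p^r$. Also $q\ge k$.

Let $P\in\mathbb{F}_p[X]$ have degree at most $r-s$, and let $G\in\mathbb{F}_q[X]$ have degree at most $r$, both with zero constant term. Since $q^g\ge p^r$, we can assign to the polynomials $P$ distinct elements $F_P$ of the $\mathbb{F}_q$-span of $X^{r+1},\dots,X^{r+g}$. For $x\in[k]$, take least nonnegative residues and write
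\[
P(x)=D\alpha_x+\beta_x,\qquad (F_P+G)(x)=\lambda_x,
\]
with $0\le\beta_x<D$ and $0\le\alpha_x<w$. The word of the pair $(P,G)$ is
\[
y_x=\alpha_x+2w\lambda_x,\qquad u_x=e^{\ii\pi\beta_x/(2D)} .
\]
A level set $S$ of two different pairs $(P,G)$ and $(P',G')$ has the following properties.
\begin{enumerate}
\item Both $\alpha_x-\alpha'_x$ and $\lambda_x-\lambda'_x$ are constant on $S$. Indeed, the integers $y_x-y'_x$ lie in $(-m/2,m/2)$ and are congruent modulo $m$, so they are equal. The integers $\alpha_x-\alpha'_x\in(-w,w)$ are then congruent modulo $2w$, so they too are equal.
\item If $P=P'$ then $|S|\le r$, and otherwise $|S|\le r+g$. This follows by counting the solutions of $(F_P+G-F_{P'}-G')(x)=\text{constant}$.
\item The terms of the sum in \eqref{eq:cond} are the $4D$-th roots of unity $\zeta_x=\pm e^{\ii\pi(\beta_x-\beta'_x)/(2D)}$. If $P\ne P'$, no value occurs more than $r-s$ times among them. This is because $\zeta_x$ determines $\beta_x-\beta'_x\in(-D,D)$, and hence determines $(P-P')(x)$ on $S$.
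\end{enumerate}

\begin{theorem}\label{thm:explicit}
If $k$ is the order of a real Hadamard matrix and \eqref{eq:D} holds, then $Q(m,k,r)\ge(Dm/32)^r$.
\end{theorem}
\begin{proof}
Let $t=|S|>r$. Then $P\ne P'$ and $t\le r+g$. Each $\zeta_x$ differs from at least $s$ of the other terms. Distinct $4D$-th roots of unity are at distance at least $2\sin(\pi/(4D))\ge\sqrt2/D$. Therefore
\begin{align*}
\Big|\sum_{x\in S}\zeta_x\Big|^2&=t^2-\frac12\sum_{x,x'\in S}|\zeta_x-\zeta_{x'}|^2\\
&\le t^2-\frac{ts}{D^2}\le(t-g)^2\le r^2 .
\end{align*}
So \eqref{eq:cond} holds. There are $p^{r-s}q^r\ge(Dm/16)^rp^{-s}$ words, and $p^s\le2^{\ell s}\le2^r$.
\end{proof}

\begin{remark}
No arithmetic condition is placed on $m$. For $r\ge2\ell$ and $m\ge(2k)^{5r/2}$ one may take $D=\lfloor\sqrt{r/(2\ell)}\rfloor$. When $k$ is polynomial in $r$, the gain over $m^r$ is then $r^{(1/2-o(1))r}$.
\end{remark}

\section{Construction Using Sphere Packings}\label{sec:pack}
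Throughout this section $n=r+1$. We first choose the phases on one set of $n$ coordinates and then assemble them into words.

\subsection{Phases on $r+1$ coordinates}
Cutting a cube out of a packing and wrapping it around the torus $\T^n$ would lose an exponential factor at the faces. We instead scatter many bounded pieces of the packing over the torus. This also lets us accommodate the factors $H_{xa}\overline{H_{xa'}}$ in \eqref{eq:cond}.

\begin{lemma}\label{lem:phase}
Let $r\to\infty$, with $r<k$ and $\log k=o(r)$. Let $\mathcal H\subset\T^n$ contain $\one$ and have at most $k$ elements. There is a set $\mathcal C\subset\T^n$ with $|\mathcal C|\ge A_re^{-o(r)}$ such that
\[
|\langle hu,v\rangle|<r\quad\text{for all }h\in\mathcal H\text{ and distinct }u,v\in\mathcal C .
\]
The error term is uniform in $\mathcal H$.
\end{lemma}
\begin{proof}
On $\T^n$ define
\[
\rho(u,v)=\min_{\omega\in\T}\|u-\omega v\|=\sqrt{2n-2|\langle u,v\rangle|}.
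\]
This is a pseudometric, invariant under multiplication by elements of $\T^n$. We need $\rho(hu,v)>\sqrt2$. Fix $0<\epsilon<1$, and put $R=3/\epsilon$ and $\tau=\epsilon/10$.

\emph{One piece.} Take a packing of $\mathbb{R}^r\subset\mathbb{R}^n$ by balls of radius $(1+\epsilon)/\sqrt2$, with density greater than $\Delta_r/2$. By averaging, some ball of radius $R$ contains at least $\frac12\Delta_r(\sqrt2R/(1+\epsilon))^r$ centres. Move this ball to the origin and apply a random rotation of $\mathbb{R}^r$.

For each $h\in\mathcal H$ choose an orthonormal basis of the real span $W_h$ of $\one$, $\operatorname{Re}h$ and $\operatorname{Im}h$. Together with the coordinate vectors, this gives at most $4k$ unit vectors $b$. For each rotated centre $c$, the spherical cap bound \cite[Lemma 2.2]{ball} gives
\[
\Pr\big(|\langle c,b\rangle|>\tau\big)\le2e^{-r\tau^2/(2R^2)}=o(1/k).
\]
So for large $r$ there is a set $\mathcal L$ of centres with
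\begin{equation}\label{eq:L}
|\mathcal L|\ge\tfrac14\Delta_r\big(\sqrt2R/(1+\epsilon)\big)^r
\end{equation}
and $|\langle c,b\rangle|\le\tau$ for all $c\in\mathcal L$ and all $b$.

Let $w=c-c'$, where $c,c'\in\mathcal L$ are distinct. Since $\|w\|_\infty\le2\tau$, we have $\|e^{\ii w}-\one-\ii w\|\le\tau\|w\|$. The projection of $w$ on $W_h$ has norm at most $2\sqrt3\tau<4\tau$. Moreover $\one-\omega\bar h$ lies in the complex span of $W_h$. Consequently
\begin{align*}
\rho(he^{\ii c},e^{\ii c'})&=\min_\omega\|e^{\ii w}-\omega\bar h\|\ge(1-\tau)\|w\|-4\tau\\
&\ge(1-\tau)(1+\epsilon)\sqrt2-4\tau>\sqrt2 .
\end{align*}

\emph{The room taken by a piece.} Let $t$ be uniform on $\T^n$, and put $p_0=\Pr(\rho(t,\one)\le R+2)$. On this event, $\|t-\omega\one\|\le R+3$ for one of $\lceil\pi\sqrt n\rceil$ equally spaced values of $\omega$. Laplace's method gives
\[
\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\lambda|e^{\ii\theta}-1|^2}d\theta=\frac{1+o(1)}{\sqrt{4\pi\lambda}}\qquad(\lambda\to\infty).
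\]
Apply Markov's inequality to $e^{-\lambda\|t-\omega\one\|^2}$ with $\lambda=n/(2(R+3)^2)$. This yields
\begin{equation}\label{eq:p0}
p_0\le\Big((R+3)\sqrt{\frac{e}{2\pi r}}\Big)^re^{o(r)} .
\end{equation}

\emph{Many pieces.} Choose $J=\lceil1/(2kp_0)\rceil$ independent uniform points $t_j\in\T^n$. The $j$-th piece is $\{t_je^{\ii c}:c\in\mathcal L\}$, and it lies within $\rho$-distance $R$ of $t_j$. Delete a point $u$ of this piece if $\rho(hu,t_l)\le R+2$ for some $l\ne j$ and some $h\in\mathcal H$. This happens with probability at most $(J-1)kp_0\le1/2$. So for some choice of the $t_j$, at least $|\mathcal L|/(4kp_0)$ points survive.

Survivors in the same piece satisfy the required inequality by invariance. Survivors in different pieces have $\rho(hu,v)>2$ by the triangle inequality. Since $(R+3)/R=1+\epsilon$, equations \eqref{eq:A}, \eqref{eq:L} and \eqref{eq:p0} show that there are at least $A_r(1+\epsilon)^{-2r}e^{-o(r)}$ survivors. The lemma follows because $\epsilon$ was arbitrary.
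\end{proof}

\subsection{Assembling the words}
Now let $H$ be the Fourier matrix, $H_{xa}=e^{2\pi\ii ax/k}$, and let $k\ge r+2$. For each $n$-subset $T$ of $[k]$ put
\[
\mathcal H_T=\{(e^{2\pi\ii ax/k})_{x\in T}:a\in[k]\}.
\]
Let $L=L(k,r)$ be the largest integer such that every $\mathcal H_T$ admits a set $\mathcal C_T$ of size $L$ satisfying the inequalities of Lemma~\ref{lem:phase}. These inequalities are strict, so we may assume $\mathcal C_T\subset\Omega^T$ for a single finite group $\Omega$ of roots of unity. We keep these data fixed and let $m\to\infty$.

Write $[y_T]$ for the class of $y_T\in\mathbb{Z}_m^T$ modulo constant vectors. There are $m^r$ classes $\xi$ for each $T$. Independently and uniformly, choose
\begin{itemize}
\item a vector $\sigma(T,\xi)\in\Omega^T$ for each pair $(T,\xi)$;
\item $M=\lceil m^{r+1/2}\rceil$ words in $\mathbb{Z}_m^k\times\Omega^k$.
\end{itemize}
Call a chosen word $(y,u)$ \emph{admissible} if
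\[
c_T:=u_T\,\sigma(T,[y_T])\in\mathcal C_T\quad\text{for every }T.
\]
Let $K=\binom kn$. Form a $K$-uniform hypergraph whose $KLm^r$ vertices are the triples $(T,\xi,c)$ with $c\in\mathcal C_T$. Each admissible word gives the edge $\{(T,[y_T],c_T)\}_T$. Put
\[
\nu=|\Omega|^{-n}\big(L|\Omega|^{-n}\big)^{K-1},\qquad\Lambda=\nu Mm^{-r}\sim\nu\sqrt m .
\]
With probability tending to one, the following properties hold.
\begin{enumerate}
\item All degrees are at most $2\sqrt m$, and any two vertices lie in at most $m^{1/4}$ common edges. Indeed, a word has a prescribed class on $T$ with probability $m^{-r}$. It has prescribed classes on two different sets with probability at most $m^{-r-1}$. Binomial tail bounds and a union bound give both claims.

\item All but $o(m^r)$ vertices have degree within $m^{1/3}$ of $\Lambda$. To see this, fix a vertex $(T,\xi,c)$. Given $[y_T]=\xi$, a word yields an edge through this vertex with probability $\nu$, so the mean degree is $\Lambda$. Now condition on two words having class $\xi$ on $T$. They have equal classes on a given $T'\ne T$ with probability at most $1/m$, since $T'$ contains a coordinate outside $T$. If this happens for no $T'$, they use different vectors $\sigma$ on all $T'\ne T$, and both yield edges through the vertex with probability exactly $\nu^2$. The variance of the degree is thus at most $\Lambda+KM^2m^{-2r-1}=O(\sqrt m)$. Now apply the inequalities of Chebyshev and Markov.

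\item At most $m^{r+1/6}$ words have a level set of size greater than $n$ with another chosen word. This holds because the expected number of such words is at most $M^2\binom{k}{n+1}m^{-n}=O(m^r)$.
\end{enumerate}

\begin{theorem}\label{thm:lower}
For fixed $r\ge1$ and $k\ge r+2$, as $m\to\infty$,
\[
Q(m,k,r)\ge(1-o(1))L(k,r)\,m^r .
\]
\end{theorem}
\begin{proof}
Fix an outcome with these three properties and remove the words described in the third. The remaining edges are distinct. At most $Km^{r-1/6}$ vertices lose more than $m^{1/3}$ edges. Hence Theorem~\ref{thm:pip} gives a matching with $(1-o(1))Lm^r$ edges.

Consider two words of the matching. Their level sets have size at most $n$. If $T$ is a level set of size $n$, then $[y_T]=[y'_T]$. The two edges are disjoint, so $c_T\ne c'_T$. Also $u_T\overline{u'_T}=c_T\overline{c'_T}$. The sum in \eqref{eq:cond} is therefore $\langle hc_T,c'_T\rangle$ for some $h\in\mathcal H_T$, and its modulus is less than $r$.
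\end{proof}

\section{Upper Bounds on the Number of Bases}\label{sec:upper}
Take any frame with $Q=Q(m,k,r)$ bases as in the definition, and multiply it by $\sqrt k$. Its columns then satisfy
\[
\|z\|^2=k,\qquad|\langle z,z'\rangle|\le r\quad(z\ne z').
\]
Call a column \emph{light} if it has at most $k$ nonzero entries. The average number of nonzero entries is at most $k$, so at least a fraction $1/(k+1)$ of the columns are light. There are thus at least $Qm/2$ light columns. For each of them fix $k$ coordinates containing its support, and put $a_i=|z_i|^2$ on these coordinates. The $a_i$ have mean $1$.

\begin{lemma}\label{lem:avg}
Let $\gamma>0$.
\begin{enumerate}
\item Suppose that $J$ distinct columns, each multiplied by an element of $\T$, have a mean $v$ with $\|v\|^2\ge r+\gamma$. Then $J\le k/\gamma$.
\item Let $T$ be a set of coordinates and $B\subset\mathbb{C}^T$ a ball of radius $R\ge\sqrt\gamma$. At most $(2k/\gamma)(25R^2/\gamma)^{|T|}$ columns satisfy both $z_T\in B$ and $\|z_T\|^2\ge r+\gamma$.
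\end{enumerate}
\end{lemma}
\begin{proof}
The first part follows from $\|v\|^2\le k/J+r$. For the second, cover $B$ by at most $(1+4R/\sqrt\gamma)^{2|T|}$ balls of radius $\sqrt\gamma/2$. Any two of the columns in question that fall in the same small ball, equal or not, have $\operatorname{Re}\langle z_T,z'_T\rangle\ge r+\gamma/2$. Apply the first part to each small ball.
\end{proof}

\subsection{A bound for all $m$}
\begin{theorem}\label{thm:all}
There is an absolute constant $C$ such that, for $m\ge2$ and $k\ge4r$,
\[
Q(m,k,r)\le k^3(C\Gamma m)^r,\qquad\Gamma=\sqrt{\min(r,\log_2m)} .
\]
\end{theorem}
\begin{proof}
Put $g=\lceil r/\log_2m\rceil\le r$, $n=r+g$ and $k'=\lfloor k/2\rfloor\ge n$. For a light column, let $U$ be the set of coordinates of its $k'$ largest $a_i$. Call $T\subset U$ \emph{good} if
\[
\sum_{i\in T}\big(3(a_i-1)-|a_i-1|\big)\ge0 .
\]
The set $U$ itself is good. This is clear if $a_i\ge1$ throughout $U$. Otherwise $U$ carries all of $\sum_i(a_i-1)_+$ and at most half of the equal quantity $\sum_i(1-a_i)_+$, which again suffices. It follows that in every cyclic order of $U$, one of the $k'$ intervals of length $n$ is good. Taking a random order shows that at least a fraction $1/k$ of the $n$-subsets of $U$ are good.

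For a good $n$-set $T$, let $E=\|z_T\|^2-r$. Then $g\le E\le k$ and
\[
\sum_{i\in T}(|z_i|-1)^2\le\sum_{i\in T}|a_i-1|\le3E .
\]
Choose $\gamma\in\{g,2g,4g,\dots\}$ with $\gamma\le E<2\gamma$. There are at most $k$ possible values of $\gamma$. Roots of unity give a $\sqrt g$-net of $\T^n$ with at most $(5\sqrt{n/g})^n$ points, and $z_T$ lies within $4\sqrt\gamma$ of one of them. By Lemma~\ref{lem:avg}, a given $T$ is good for at most $2k^2(2000\sqrt{n/g})^n$ columns. Counting pairs $(z,T)$ gives
\[
\frac{Qm}{2k}\binom{k'}{n}\le\binom{mk}{n}2k^2\big(2000\sqrt{n/g}\big)^n .
\]
We have $\binom{mk}{n}/\binom{k'}{n}\le(emk/k')^n\le(9m)^n$. The theorem now follows from $n\le2r$, $m^{g-1}\le2^r$ and
\[
(n/g)^n=(n/g)^r(1+r/g)^g\le(2e\Gamma^2)^r .\qedhere
\]
\end{proof}

In particular, when $k\ge4r$ and $\log k=O(r)$, the ratio $Q^{1/r}/m$ can have order $\sqrt r$ only if $m$ is exponential in $r$. Taking $D=\lfloor\Gamma/(3\ell)\rfloor$ in Theorem~\ref{thm:explicit} shows that the bound is nearly attained.

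\begin{corollary}\label{cor:all}
If $k\ge4r$ is the order of a real Hadamard matrix and $\Gamma\ge3\log_2(2k)$, then
\[
\frac{\Gamma}{192\log_2(2k)}\le\frac{Q(m,k,r)^{1/r}}{m}\le2C\Gamma .
\]
\end{corollary}

\subsection{The sharp bound for large $m$}
We now extract a sphere packing from an arbitrary frame.

\begin{theorem}\label{thm:upper}
If $k\ge100$, $5\le r<k$ and $m\ge k^{7r}$, then
\[
Q(m,k,r)\le60k^4(1-r/k)^{-r-1}A_r\,m^r .
\]
\end{theorem}
\begin{proof}
Put $n=r+1$ and $\eta=1/(4k^2)$. Call a light column \emph{flat} if $|a_i-1|\le\eta$ on all of its $k$ coordinates.

\emph{Step 1: few light columns are not flat.} Order the $a_i$ decreasingly. Averaging over the entries other than $a_1$, and then over those other than $a_k$, gives
\[
\sum_{i\le r}a_i-r\ge\frac{\max\{(k-r)(a_1-1),\ r(1-a_k)\}}{k-1}.
\]
If the column is not flat, the right side is at least $\gamma=\eta/k$. Apply the second part of Lemma~\ref{lem:avg}, with $R=\sqrt k$, to each set of $r$ coordinates. The number of light columns that are not flat is at most
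\[
(mk)^r\cdot8k^4(100k^4)^r\le m^rk^{7r}\le m^{r+1}.
\]

\emph{Step 2: cancellation outside $T$ is rare.} Fix an $n$-set $T$, and let $\mathcal F_T$ be the set of flat columns whose support contains $T$. Join distinct $z,z'\in\mathcal F_T$ if $|\langle z'_T,z_T\rangle|>r$. We bound the degrees of this graph.

Fix $z$. Multiply each neighbour $z'$ by an element of $\T$ so that $\langle z'_T,z_T\rangle$ is real and greater than $r$. Since $|\langle z',z\rangle|\le r$, the supports of $z'$ and $z$ share a coordinate $x\notin T$. Choose one such $x$ for each neighbour. Divide $\T$ into $7k$ equal arcs, and classify the neighbours by $x$ and by the arc containing $z'_x/|z'_x|$.

Let $v$ be the mean of one class. Then $\langle v_T,z_T\rangle>r$, so the Cauchy--Schwarz inequality gives
\[
\|v_T\|^2\ge\frac{r^2}{(1+\eta)n}\ge(1-\eta)\Big(r-1+\frac1n\Big).
\]
This falls short of $r$ by slightly less than $1$, and the coordinate $x$ makes up the difference:
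\[
|v_x|^2\ge(1-\eta)\cos^2\frac{\pi}{7k}\ge(1-\eta)\Big(1-\frac1{4k}\Big).
\]
As $n\le k$, we obtain $\|v\|^2\ge r+1/(2k)$. By Lemma~\ref{lem:avg}, the class has at most $2k^2$ members. There are fewer than $7k^2$ classes, so every degree is less than $14k^4$. The graph therefore has an independent set $\mathcal I$ with $|\mathcal I|\ge|\mathcal F_T|/(14k^4)$.

\emph{Step 3: an independent set gives a packing.} Multiply each $z\in\mathcal I$ by an element of $\T$ so that its entry at one fixed coordinate of $T$ is positive. The arguments of its other entries on $T$ give a point of $\mathbb{R}^r/2\pi\mathbb{Z}^r$. Let $w\in\mathbb{R}^r$ be any representative of the difference between the points of distinct $z,z'\in\mathcal I$. Then
\begin{align*}
r\ge\operatorname{Re}\langle z_T,z'_T\rangle&\ge1+\sum_{j=1}^r\cos w_j-n\eta\\
&\ge r+1-\frac{\|w\|^2}2-\frac1{4k}.
\end{align*}
So these points and their translates by $2\pi\mathbb{Z}^r$ are the centres of a packing of balls of radius $\sqrt{(1-1/(4k))/2}$. Hence
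\[
|\mathcal I|\le(1-1/(4k))^{-r/2}A_r\le2A_r ,
\]
and $|\mathcal F_T|\le28k^4A_r$.

Each flat column lies in $\binom kn$ of the sets $\mathcal F_T$. Therefore
\[
\frac{Qm}2\le m^{r+1}+28k^4A_r\binom{mk}{n}\Big/\binom kn .
\]
The ratio of binomial coefficients is at most $m^n(1-r/k)^{-n}$, which completes the proof.
\end{proof}

The two sides now meet.

\begin{theorem}\label{thm:main}
There is a function $m_0$ with the following property. If $r\to\infty$, $r=o(k)$, $\log k=o(r)$ and $m\ge m_0(k)$, then
\[
Q(m,k,r)^{1/r}=(1+o(1))\sqrt{\frac{4\pi r}{e}}\;\Delta_r^{1/r}\,m .
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:lower}, we can choose $m_0(k)\ge k^{7k}$ so that $Q(m,k,r)\ge\frac12L(k,r)m^r$ for all $r\le k-2$ and $m\ge m_0(k)$. Lemma~\ref{lem:phase} gives $L(k,r)\ge A_re^{-o(r)}$. Theorem~\ref{thm:upper} gives $Q(m,k,r)\le A_rm^re^{o(r)}$. Now use \eqref{eq:A}.
\end{proof}

\begin{remark}
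For a real frame, the points in Step 3 lie in $\{0,\pi\}^r$, so $|\mathcal I|\le2^r$. In the range of Theorem~\ref{thm:main}, a superexponential gain therefore requires complex entries.
\end{remark}

\subsection{A special case}
At $r=1$ phases cannot enlarge the overlaps. The familiar counting bound for resolvable designs (see \cite{kmr}) then holds for all frames. This also characterizes the orders $m$ at which one can have $m$ mutually unbiased bases of $\mathbb{C}^{m^2}$ with density $1/m$, as constructed in \cite{wb,sjs} for prime powers.

\begin{theorem}
Let $k,m\ge2$. Then $Q(m,k,1)\le(mk-1)/(k-1)$. Moreover, $Q(m,m,1)\ge m$ if and only if there is a projective plane of order $m$.
\end{theorem}
\begin{proof}
We return to unit columns, put $d=mk$ and assume $Q\ge2$. Let $n_{a,i}$ be the number of nonzero entries in row $i$ of the $a$-th basis matrix. Let $\phi$ and $\psi$ run over bases $a\ne b$. The rows of each basis matrix have norm one, so
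\begin{align*}
kd&=k\sum_{\phi,\psi}|\langle\phi,\psi\rangle|^2\le\sum_{\phi,\psi}|\langle\phi,\psi\rangle|\le\sum_{\phi,\psi,i}|\phi_i||\psi_i|\\
&\le\sum_i\sqrt{n_{a,i}n_{b,i}}\le\frac12\sum_i(n_{a,i}+n_{b,i}).
\end{align*}
The last expression has average at most $kd$ over the pairs $a\ne b$. Thus equality holds throughout. It follows that $n_{a,i}=n_i$ does not depend on $a$, that the nonzero entries in row $i$ have modulus $n_i^{-1/2}$, and that $\sum_i|\phi_i||\psi_i|\in\{0,1/k\}$. Hence $n_i\ge k$, and the density forces $n_i=k$. So every support has size $k$, and supports from different bases share at most one coordinate. Taking one support from each basis through a fixed coordinate gives $Q(k-1)\le d-1$.

Let $k=m$. By Parseval's identity no inner product between different bases vanishes, so the corresponding supports meet exactly once. Suppose that two distinct supports $S,S'$ of one basis meet. Orthogonality gives $|S\cap S'|\ge2$. Fix $x\in S\setminus S'$. Every other basis has a support through $x$. It meets $S'$ in a point of $S'\setminus S$, and different bases give different points. Hence $Q-1\le m-2$.

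For $Q\ge m$, the supports of each basis therefore partition the coordinates, and together they form a net of order $m$ with at least $m$ parallel classes. Such a net extends to an affine plane \cite{bruck}, and hence gives a projective plane. Conversely, an affine plane of order $m$ gives $m+1$ bases \cite{wb}.
\end{proof}

\section{Conclusion}
We have determined the largest number of orthonormal bases with density $1/m$ and coherence $r/k$ in $\mathbb{C}^{mk}$ up to a factor $e^{o(r)}$, when $r=o(k)$, $\log k=o(r)$ and $m$ is sufficiently large. It exceeds the count of \cite{sjs} by a superexponential factor, whose rate is given by the sphere packing density. These gains are asymptotic, and we claim no improvement at the small sizes used in simulations. We have not found the least $m$ for which \eqref{eq:main} holds, and the factor $\log k$ in Corollary~\ref{cor:all} remains open.

\end{document}
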